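# Deep Image Prior Beyond Sparsity: Recovering Shapes from Polylogarithmically Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient descent on an untrained generator can need exponentially fewer measurements than sparsity-based compressed sensing. The generator is a convolutional version of the one-hidden-layer network analyzed by Van Veen et al., with the $\tanh$ output unit of a DCGAN restored. It is overparameterized, starts from random weights, and is fitted with a pixelwise penalty that favors saturated outputs. For two-level images with $n$ pixels and analytic edges, $m$ Gaussian measurements give mean squared error $\exp(-cm^{1/4})$, down to the level $O(n^{-1/2})$ that corresponds to moving the edges by a constant number of pixels. Hence $O(\log^4 n)$ measurements reach this level, whereas Lasso in any orthonormal basis, and any linear decoder, needs at least $n^{1/4-o(1)}$. The algorithm takes polynomially many steps and tolerates noise and model error.

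## 1 Introduction

In compressed sensing, an unknown image $x^*\in\mathbb R^n$ has to be estimated from $m\ll n$ measurements

$$y=Ax^*+\eta, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is known and $\eta$ is noise. The classical way to make this problem well posed is to assume that $x^*$ is sparse in some basis.

Van Veen et al. [1] proposed a different method, CS-DIP, based on the deep image prior [2]. It fits the weights of an untrained DCGAN generator [3] to $y$. In their experiments it outperformed Lasso and total variation minimization, notably on MNIST, whose images are nearly two-valued. Their theorem shows that gradient descent on a one-hidden-layer generator fits any $y$. It does not show that the resulting image is close to $x^*$.

The later recovery guarantees that we know of either assume that a nonconvex problem can be solved, or describe a regime in which the network behaves like a linear model. They leave open the question raised by the experiments: *can gradient descent on an untrained network provably do better than sparsity?*

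We show that it can. The missing ingredient is the $\tanh$ unit at the output of the generator, which these gradient descent analyses omit. Applied to a smooth function of large amplitude, it produces a sharp edge along the zero set of that function. We prove that gradient descent locates the edge and sharpens it at compatible speeds, so that it never becomes stuck in the wrong place.

**Our Contributions:**

- In Section 3 we give a version of CS-DIP with one hidden layer, a fixed convolution and a $\tanh$ output. The generator can produce every image in $(-1,1)^n$.
- In Section 4 we prove a recovery guarantee for gradient descent from random initialization. For two-level images with analytic edges, the error decays faster than every power of $m$. For finitely smooth edges, the exponent grows linearly with the smoothness. To our knowledge, this is the first proof that an untrained generator fitted by gradient descent beats Lasso in every orthonormal basis.

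## 2 Background

### 2.1 Compressed Sensing: Classical and Geometric Approaches

For images with edges, total variation minimization guarantees squared error of order $m^{-1}$, up to logarithms [4]. Curvelets approximate images with $C^2$ edges at rate $m^{-2}$ using $m$ terms, again up to logarithms [5]. Schäfer [6] showed that smoother edges do not improve the curvelet exponent.

Adaptive representations such as bandelets [7] do exploit smoother edges, but they are computed from the whole image. Edges that are exactly algebraic or bandlimited can be recovered from finitely many moments or low frequencies [8, 9]. Those methods rely on the special form of the measurements.

Writing a shape as the sign of a smooth function is the idea behind level set methods [10, 11]. Our generator turns out to act as an overparameterized level set method. We are not aware of an earlier global sample complexity guarantee for such methods under compressed random measurements.

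### 2.2 Compressed Sensing: Generative Approaches

Bora et al. [12] bounded the number of measurements needed with a pre-trained generator. Scott et al. [13] obtained exact recovery for generators with a sigmoid output, for signals bounded away from saturation. Heckel [14] and Jagatap and Hegde [15] treated underparameterized untrained networks. These results assume a near-minimizer of the loss or a projection onto the range of the generator.

The closest work is that of Heckel and Soltanolkotabi [16]. They prove that gradient descent on an overparameterized generator with a fixed convolution recovers smooth signals. Their reconstruction is a linear function of $y$, up to an error that vanishes with the width. Buskulic et al. [17] give convergence and recovery guarantees under a conditioning assumption on the Jacobian at initialization. Outside this regime, gradient descent on product parameterizations is known to recover sparse vectors [18].

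## 3 Proposed Algorithm

Let $n=N^2$, with $N$ odd for convenience. Pixels are the points of the grid of spacing $1/N$ in the torus $\mathbb T=(\mathbb R/\mathbb Z)^2$.

### 3.1 CS-DIP with a Saturating Output

Let $U\in\mathbb R^{n\times n}$ be the circular convolution that multiplies the frequency $\xi\in\mathbb Z^2$, $\|\xi\|_\infty<N/2$, by

$$\kappa(\xi)=e^{-h|\xi|}\quad\text{(analytic filter)}\qquad\text{or}\qquad \kappa(\xi)=(1+h|\xi|)^{-s}\quad\text{(Sobolev filter)}.$$

Here $h\in(0,1]$ is the width of the filter and $s\ge4$ is an integer. The generator has an even number $J$ of hidden channels:

$$G(z;W)=\tanh\big(V\cdot\mathrm{ReLU}(Wz)\big),\qquad V=\sqrt{2/J}\;[\,U,-U,\dots,U,-U\,].$$

The input $z\in\mathbb R^k$ is a fixed unit vector, and $W$ consists of blocks $W^{(1)},\dots,W^{(J)}\in\mathbb R^{n\times k}$. As in the theorem of [1], $V$ is fixed and $W$ is trained. The use of a fixed convolution follows [16]. Since $U$ is invertible, the range of $G$ is all of $(-1,1)^n$.

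### 3.2 Regularization and Initialization

We run gradient descent, $W_{\tau+1}=W_\tau-\gamma\nabla\mathcal L(W_\tau)$, on

$$\mathcal L(W)=\frac12\|y-AG(z;W)\|^2+\frac\lambda2\sum_{t}\big(1-G(z;W)_t^2\big),$$

with any fixed $\lambda\in(0,1]$ and the convention $\mathrm{ReLU}'(0)=0$. The penalty acts on each pixel separately, so it carries no spatial information. If $\lambda=1$ and $A$ has unit columns, then $\mathcal L$ is the expected measurement loss of an image with independent $\pm1$ pixels and mean $G(z;W)$.

Our result covers two initializations.

- **(a) Independent.** Here $J\ge n^6$, and $W_0$ has i.i.d. $\mathcal N(0,1)$ entries, as in [1].
- **(b) Mirrored.** Here $J=4$, and $W_0^{(1)}=W_0^{(2)}=-W_0^{(3)}=-W_0^{(4)}$ has i.i.d. $\mathcal N(0,n^8)$ entries. This variant of the symmetric initialization in [19] needs only $4n$ hidden units.

In both cases the hidden layer stays nearly linear during training. The output unit does not: it saturates at all but a vanishing fraction of the pixels.

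## 4 Theoretical Results

For $f:\mathbb T\to\mathbb R$ let $\|f\|_\kappa^2=\sum_{\xi\in\mathbb Z^2}|\hat f(\xi)|^2/\kappa(\xi)^2$. We call $f$ **$B$-regular** if $\|f\|_\kappa\le B$ and, at every point,

$$|f|,\ |\nabla f|,\ \|\nabla^2f\|\le B,\qquad |f|+|\nabla f|\ge1 .$$

The associated **shape** $x^f\in\{\pm1\}^n$ equals $1$ at the pixels where $f\ge0$ and $-1$ elsewhere. Shapes may have several components and holes. Every real-analytic function whose gradient does not vanish on its zero set has a multiple that is $B$-regular for all small $h$, with $B$ independent of $h$.

**Theorem 4.1.** *Fix $B\ge1$, $\lambda\in(0,1]$ and one of the two filter families. There is $h_0>0$ such that, for each $h\le h_0$, the following holds with constants $C_0,C$ depending only on $B,\lambda,h,s$.*

*Let $C/\sqrt n\le\varepsilon\le1/2$. Put $D=\log(2/\varepsilon)$ for the analytic filter and $D=\varepsilon^{-1/(s-1)}$ for the Sobolev filter. Let $x^*$ and $\eta$ be fixed vectors with*

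$$\frac1n\|x^*-x^f\|^2\le\frac{\varepsilon}{CD}\ \text{ for some $B$-regular $f$},\qquad \nu^2:=\frac{\|\eta\|^2}{n}\le1 .$$

*Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, where*

$$m\ge C\Big(1+\frac{\nu^2}{\varepsilon}\Big)D^3\log\frac2\varepsilon .$$

*Run gradient descent from initialization (a) or (b), with step size $\gamma\le1/(Cn)$, for $T=\lceil C_0/(\gamma\varepsilon^3)\rceil$ steps. Then with probability at least $1-\varepsilon$,*

$$\frac1n\|G(z;W_T)-x^*\|^2\le\varepsilon .$$

For a noiseless shape, the mean squared error is therefore at most a constant times

$$e^{-cm^{1/4}}+n^{-1/2}\quad\text{(analytic)},\qquad\qquad \Big(\frac{\log m}{m}\Big)^{(s-1)/3}+n^{-1/2}\quad\text{(Sobolev)}.$$

In the analytic case, $O(\log^4n)$ measurements and $O(n^{5/2})$ steps give error $O(n^{-1/2})$. Since $\nu^2$ is approximately the noise-to-signal ratio, noise contributes the parametric rate $\nu^2/m$ in this case, up to logarithms.

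To compare with sparsity in the same finite model, we record a version of the $m^{-2}$ barrier discussed in [5, 6]. It serves only as a benchmark and is not used in the proof of the theorem.

**Proposition 4.2.** *There are absolute constants $B_0,c>0$ with the following property. Let $m\ge2$ and $m^2\log m\le c\sqrt n$, and let $\Psi$ be a possibly random orthonormal basis of $\mathbb R^n$. Then some $f$, which is $B_0$-regular for every analytic filter, satisfies*

$$\mathbb E\min_{x\ m\text{-sparse in }\Psi}\ \frac1n\|x-x^f\|^2\ge\frac{c}{m^2\log m}.$$

With Gaussian measurements, the Lasso solution almost surely has at most $m$ nonzero coefficients [20]. The output of a linear decoder lies in a subspace of dimension at most $m$ that does not depend on $x^*$. The proposition applies to both. They need $m\gtrsim n^{1/4}/\sqrt{\log n}$ to reach the accuracy that Theorem 4.1 reaches with $O(\log^4n)$ measurements.

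**Proof outline.** Let $u$ be the input of the $\tanh$. When the error is of order $1/M$, we compare $u$ with $Mf$ and show that each step moves the weights toward this comparator. This keeps $|\nabla u|$ of order at most $M$, so the edge does not sharpen too early. Comparator arguments of this kind are familiar from logistic regression [21] and from learning a single neuron [22].

Two further difficulties arise here. First, wrong pixels that are saturated produce almost no gradient. A weighted isoperimetric argument shows that unsaturated pixels nevertheless carry a signal comparable to the whole error. Second, interference from $A^TA-I$ could overwhelm that signal if it were concentrated on a tiny set. We prove a reverse Hölder inequality that excludes such concentration. Its proof uses that images are two-dimensional.

## 5 Conclusion

An untrained generator fitted by gradient descent can exploit smooth edges far better than any orthonormal basis can. No training data are needed, and the range of the generator imposes no structure.

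The result has limits. It concerns nearly two-level images and a one-hidden-layer generator, and it holds for each fixed image rather than uniformly. The constants are large and we do not track them. We do not claim that the exponents are optimal, and we prove no lower bound for total variation minimization. The proof needs $\lambda>0$. The case $\lambda=0$ and the case of a full DCGAN remain open.

## A Proof of Section 4: Recovery by Gradient Descent

We fix notation in Section A.1 and make preliminary calculations in Section A.2. Section A.3 states five lemmas, whose proofs are in Appendix B. Section A.4 proves Theorem 4.1.

### A.1 Notation

**From now on, inner products on $\mathbb R^n$ and $\mathbb R^m$ are divided by $n$**, and norms and gradients refer to these inner products. Operator norms are unchanged. We write $\operatorname{avg}$ for the average over pixels and $\int$ for the integral over $\mathbb T$.

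Generic constants $c,C$ may depend on $B,\lambda,h,s$. The constant $C_B$ depends only on $B$, while $C_K$ may depend on $B,\lambda,h,s$ and a parameter $K$. The constant $C$ of Theorem 4.1 is chosen last. In particular, we may assume that $N$ and $N\varepsilon$ exceed any given constant.

Let $\Gamma=\{f=0\}$. Let $\chi=1$ where $f\ge0$ and $\chi=-1$ elsewhere, so that $\chi$ restricts to $x^f$ on the grid. Put

$$\sigma=\tanh,\qquad \ell=1-\sigma,\qquad q=\big(1-(1-\lambda)\sigma\big)\sigma' .$$

The functions $\log\sigma'$ and $\log\ell$ are $2$-Lipschitz, and $q$ is $3$-Lipschitz. Moreover $\sigma'(\zeta)\le4e^{-2|\zeta|}$ and $\lambda\sigma'\le q\le2\sigma'$.

For a function $u$, define the error and its mean absolute value by

$$e=\chi-\sigma(u)=\chi\,\ell(\chi u),\qquad E=\operatorname{avg}\ell(\chi u).$$

Then $\|e\|^2\le2E$ and $E\le2$.

### A.2 Preliminaries

**Smoothness.** For $\theta\in\mathbb R^n$ we identify $u=U\theta$ with its interpolating trigonometric polynomial, so that $\|u\|_\kappa=\|\theta\|$. By Cauchy–Schwarz, any $u$ and its first two derivatives are bounded by $C\|u\|_\kappa$. Likewise, for $\rho\ge1$,

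$$\sum_{|\xi|>\rho}|\hat u(\xi)|\le C\|u\|_\kappa\, e^{-h\rho/2}\qquad\text{or}\qquad \sum_{|\xi|>\rho}|\hat u(\xi)|\le C\|u\|_\kappa\,\rho^{-(s-1)} \tag{2}$$

for the two filters respectively. Let $f_N$ be the truncation of $f$ to the frequencies $\|\xi\|_\infty<N/2$, and let $\theta_f=U^{-1}f_N$. Then $\|\theta_f\|\le B$ and $\|f-f_N\|_\infty\le C/N$.

**The loss.** Put $\theta=\sqrt{2/J}\sum_j(-1)^{j-1}\mathrm{ReLU}(W^{(j)}z)$ and $u=U\theta$, so that $G=\sigma(u)$. Let $\Delta=x^*-x^f$ and $r_0=\eta+A\Delta$. Up to an additive constant, $\mathcal L/n$ equals

$$F(\theta)=\tfrac12\|Ae\|^2+\langle r_0,Ae\rangle+\tfrac\lambda2\operatorname{avg}\sigma'(u).$$

For a direction $\vartheta$ with $v=U\vartheta$,

$$\langle-\nabla F(\theta),\vartheta\rangle=\langle Ae+r_0,\,A(\sigma'(u)v)\rangle+\lambda\langle\sigma(u),\sigma'(u)v\rangle .$$

If we set $A=I$ and $r_0=0$, these two expressions become

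$$\operatorname{avg}\Big[\tfrac12\ell\big(2\lambda+(1-\lambda)\ell\big)\Big]\in[\lambda E,E]\qquad\text{and}\qquad\operatorname{avg}\big[q(\chi u)\chi v\big], \tag{3}$$

where $\ell=\ell(\chi u)$.

**Sublevel sets of $f$.** Consider an axis-parallel square of side $1/(20B)$ that meets $\{|f|\le1/2\}$. By regularity, one partial derivative of $f$ has absolute value at least $1/4$ throughout the square. For $r\le1/2$ and any disc $O$ of radius $\rho\le1/(40B)$, Fubini's theorem therefore gives

$$\operatorname{area}(\{|f|\le r\}\cap O)\le16\rho r. \tag{4}$$

Consequently $\operatorname{area}\{|f|\le r\}\le C_Br$ for all $r>0$.

**Pixels and integrals.** Call a pair $(u,M)$ **admissible** if $1\le M\le c_0N$ and $\|u\|_\kappa\le3BM$. For such a pair, $|u|,|\nabla u|,\|\nabla^2u\|\le C_1M$, with a constant $C_1\ge1$. We fix $c_0$ so small that $C_1M\le N$, $BM\le N$ and $M\|f-f_N\|_\infty\le1$. Define

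$$\omega=\sigma'(u)\big(1+|u|+M|f|\big),\qquad Q=\operatorname{avg}\omega .$$

On the cell of side $1/N$ around a pixel, $u$ and $Mf$ differ from their central values by at most $1$. Thus $\omega$ varies by at most an absolute constant factor on each cell. So does $\ell(\chi u)$, except on cells that meet $\Gamma$, and these have total area at most $C_B/N$. Hence

$$Q\asymp\int\omega,\qquad \int\ell(\chi u)\le C_B\Big(E+\frac1N\Big),\qquad E\le C_B\Big(\int\ell(\chi u)+\frac1N\Big). \tag{5}$$

The same comparison and the sublevel bound give

$$\operatorname{avg}e^{-|f|/r}\le C_Br\qquad\text{for } r\ge B/N. \tag{6}$$

### A.3 Lemmas for controlling the network, the measurements and the edge

**Lemma A.1 (Hidden layer).** *With probability at least $1-C/n$ over $W_0$, we have $\|\theta_0\|\le2$, $\|U\theta_0\|\le h$, and the following property. Whenever $\gamma\sum_{i\le\tau}\|\nabla F(\theta_i)\|\le N^3/10$,*

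$$\theta_{\tau+1}=\theta_\tau-\gamma P_\tau\nabla F(\theta_\tau),\qquad\|P_\tau-I\|\le1/n. \tag{7}$$

**Lemma A.2 (Measurements).** *Let $0<\delta\le\lambda/2$ and $R=C_R/\varepsilon$ with $C_R\ge1$. Suppose that $\|\Delta\|\le\delta\sqrt\varepsilon/16$ and*

$$m\ge C'\delta^{-2}(1+\nu^2/\varepsilon)D^2\log(2/\varepsilon),$$

*where $C'$ depends on $C_R,h,s$. With probability at least $1-\varepsilon/2$, the map $\nabla F$ is $Cn$-Lipschitz on $\mathbb R^n$, and for all $\theta,\vartheta$ of norm at most $R$, with $u=U\theta$ and $v=U\vartheta$,*

$$\tfrac\lambda2E-\delta\varepsilon\le F(\theta)\le2E+\delta\varepsilon, \tag{8}$$

$$\Big|\langle-\nabla F(\theta),\vartheta\rangle-\operatorname{avg}\big[q(\chi u)\chi v\big]\Big|\le\delta\sqrt{E+\varepsilon}\;\big\|\sigma'(u)(1+|v|)\big\|. \tag{9}$$

**Lemma A.3 (Unsaturated pixels see the error).** *There are constants $a\in(0,1]$ and $C_2$, with $a$ depending only on $B$, such that the following holds. If $(u,M)$ is admissible, $E\le a$ and $N\ge1/a$, then $E\le C_2(Q+1/M)$.*

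In the next two lemmas, $D_M=1+\log M$ for the analytic filter and $D_M=M^{1/(s-1)}$ for the Sobolev filter.

**Lemma A.4 (Values on the edge).** *If $(u,M)$ is admissible and $E\le3K/(\lambda M)$, then $|u|\le C_KD_M$ on $\Gamma$.*

**Lemma A.5 (Reverse Hölder inequality).** *Under the hypotheses of Lemma A.4, $\sup\omega\le C_K(1+D_MMQ)$.*

### A.4 Proof of Theorem 4.1

It suffices to prove the error bound $13\varepsilon/\lambda$ under the assumption $\varepsilon\le\lambda a/4$. Indeed, replacing $\varepsilon$ by a fixed small multiple of itself changes only $C_0$ and $C$.

We work on the events of Lemmas A.1 and A.2, which hold together with probability at least $1-\varepsilon$. We take

$$\delta=\frac{c_*}{\sqrt D},\qquad R=\frac{4BK+4\sqrt{C_0}+1}{\varepsilon}.$$

The constants are fixed below in the order $t_*,R_0,h_0,K,C_0,c_*$. The hypotheses of Lemma A.2 then follow from those of the theorem.

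Taking the supremum over $\|\vartheta\|=1$ in (9) shows that, for $\|\theta\|\le R$,

$$\big\|\nabla F(\theta)+U(\chi q(\chi u))\big\|\le4\delta,\qquad\text{and so}\qquad\|\nabla F(\theta)\|\le4. \tag{10}$$

We have $4\gamma T\le8C_0/\varepsilon^3\le N^3/10$. Thus (7) holds for every $\tau<T$ such that $\theta_0,\dots,\theta_\tau$ lie in the ball of radius $R$. Write $F_\tau=F(\theta_\tau)$. For such $\tau$, the step size condition and the Lipschitz bound on $\nabla F$ give

$$\|\theta_{\tau+1}-\theta_\tau\|\le5\gamma,\qquad F_{\tau+1}\le F_\tau-\tfrac\gamma2\|\nabla F(\theta_\tau)\|^2. \tag{11}$$

Steps 1, 3 and 4 verify inductively that the iterates stay in this ball.

**Step 1: reaching a small constant error.** Define scalars by $\zeta_0=0$ and $\zeta_{\tau+1}=\zeta_\tau+\gamma q(\zeta_\tau)$. Choose $\zeta_*>0$ with $\ell(\zeta_*)=\lambda a/32$, and put

$$t_*=\frac{\zeta_*}{\lambda\sigma'(\zeta_*)},\qquad\tau_0=\lceil t_*/\gamma\rceil .$$

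Since $q\ge\lambda\sigma'$, we have $\zeta_{\tau_0}\ge\zeta_*$. By (11), $\|\theta_\tau\|\le R_0:=2+5(t_*+1)$ for $\tau\le\tau_0$. We will take $K\ge R_0$, so these iterates lie in the ball.

Let $d_\tau=\|U\theta_\tau-\zeta_\tau\chi\|$, so that $d_0\le h$. From (7), (10) and $\|U\|\le1$,

$$d_{\tau+1}\le(1+3\gamma)d_\tau+\gamma\big(2\|U^2\chi-\chi\|+4\delta+4/n\big).$$

Therefore

$$d_{\tau_0}\le e^{3(t_*+1)}\big(h+2\|U^2\chi-\chi\|+4\delta+4/n\big).$$

To bound $\|U^2\chi-\chi\|$, let $\chi_r$ be the grid samples of $\tanh(f/r)$, with $r=h^{2/3}$. By (6), $\|\chi-\chi_r\|\le C_B\sqrt r$. The difference quotients of $\chi_r$ are at most $B/r$, so Parseval's identity gives $\sum|\xi|^2|\hat\chi_r(\xi)|^2\le B^2/r^2$. Also $0\le1-\kappa(\xi)^2\le2sh|\xi|$, where we read $s=1$ for the analytic filter. Hence

$$\|U^2\chi-\chi\|\le C_B\sqrt r+2shB/r\le C_B\,s\,h^{1/3}.$$

Neither $a$ nor $t_*$ depends on $h$. We can therefore fix $h_0$ so that $d_{\tau_0}\le\lambda a/32$ whenever $h\le h_0$, $c_*$ is small and $n$ is large. Since $\ell$ is $1$-Lipschitz, $E\le\lambda a/16$ at time $\tau_0$. By (8), $F_{\tau_0}\le\lambda a/4$.

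**Step 2: a descent direction.** We claim that, for suitable $K$ and $c_*$, the conditions

$$\varepsilon\le F(\theta)\le\lambda a/4,\qquad M=K/F(\theta),\qquad\|\theta\|\le3BM$$

imply

$$\langle-\nabla F(\theta),\,M\theta_f-\theta\rangle\ge2/M. \tag{12}$$

We have $K\le M\le K/\varepsilon\le c_0N$. So $(u,M)$ is admissible and $D_M\le C_KD$. Both $\theta$ and $\vartheta=M\theta_f-\theta$ have norm at most $4BM\le R$. By (8),

$$\frac K{4M}\le E\le\frac{3K}{\lambda M}\le a .$$

Put $v=U\vartheta=Mf_N-u$. At pixels where $M|f|\ge2(1+|u|)$,

$$\chi v\ge M|f|-|u|-1\ge\tfrac13(1+|u|+M|f|),$$

so $q(\chi u)\chi v\ge\lambda\omega/3$. At the other pixels, both $\omega$ and $|q(\chi u)v|$ are at most

$$C\sigma'(u)(1+|u|)\le Ce^{-|u|}\le Ce^{-M|f|/2}.$$

Using (6), we obtain

$$\operatorname{avg}\big[q(\chi u)\chi v\big]\ge\frac{\lambda Q}3-\frac{C_3}M .$$

Lemma A.3 gives $MQ\ge K/(4C_2)-1$. The constants $C_2$ and $C_3$ do not depend on $K$. We fix $K\ge R_0$ so large that $\lambda Q/6\ge(C_3+2)/M$. In particular $MQ\ge1$, and Lemma A.5 yields

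$$\|\omega\|^2\le Q\sup\omega\le C_KDMQ^2 .$$

Since $\sigma'(u)(1+|v|)\le2\omega$, the right side of (9) is at most

$$2\delta\sqrt{\frac{4K}{\lambda M}}\;\sqrt{C_KDM}\;Q\le\frac{\lambda Q}6$$

once $c_*$ is small. The left side of (12) is thus at least $\lambda Q/6-C_3/M\ge2/M$.

**Step 3: sharpening the edge.** Let $\tau_1$ be the first $\tau\ge\tau_0$ with $F_\tau\le\varepsilon$. For $\tau_0\le\tau<\tau_1$ with $\tau\le T$, put

$$M_\tau=K/F_\tau,\qquad\Phi_\tau=\|\theta_\tau-M_\tau\theta_f\|-BM_\tau .$$

We show by induction that $\Phi_\tau\le R_0$. This holds at $\tau_0$, because $\|\theta_f\|\le B$.

Suppose it holds at some $\tau<T$. Since $R_0\le K\le M_\tau$, we have $\|\theta_\tau-M_\tau\theta_f\|\le2BM_\tau$ and $\|\theta_\tau\|\le3BM_\tau\le R$. By (7) and (10)–(12),

$$\|\theta_{\tau+1}-M_\tau\theta_f\|^2-\|\theta_\tau-M_\tau\theta_f\|^2\le-\frac{4\gamma}{M_\tau}+\frac{16\gamma BM_\tau}{n}+25\gamma^2\le-\frac{2\gamma}{M_\tau}.$$

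The last inequality uses that $M_\tau\le K/\varepsilon$ is at most a small multiple of $N$. So the distance to $M_\tau\theta_f$ drops by at least $\gamma/(2BM_\tau^2)$.

If $\tau+1<\tau_1$, then $M_{\tau+1}\ge M_\tau$ by (11). Changing the comparator increases the distance by at most $B(M_{\tau+1}-M_\tau)$. Hence

$$\Phi_{\tau+1}\le\Phi_\tau-\frac{\gamma\varepsilon^2}{2BK^2},$$

which completes the induction.

Since $\Phi_\tau\ge-BK/\varepsilon$, every $\tau$ in this range satisfies $\gamma(\tau-\tau_0)\le4B^2K^3/\varepsilon^3$. Choosing $C_0=4B^2K^3+t_*+2$ therefore forces $\tau_1\le T$. Moreover $\|\theta_{\tau_1}\|\le3BK/\varepsilon+5\gamma\le4BK/\varepsilon$.

**Step 4: the remaining iterations.** Let $\tau_1\le\tau\le T$, and suppose that the iterates up to time $\tau$ lie in the ball. Then $-\varepsilon\le F_\tau\le F_{\tau_1}\le\varepsilon$ by (8) and (11). Summing (11) gives $\gamma\sum_{\tau_1\le i<\tau}\|\nabla F(\theta_i)\|^2\le4\varepsilon$. By Cauchy–Schwarz,

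$$\|\theta_\tau-\theta_{\tau_1}\|\le(1+1/n)\sqrt{4\varepsilon\gamma T}\le4\sqrt{C_0}/\varepsilon .$$

Thus $\|\theta_\tau\|\le R-1$. If $\tau<T$, the next iterate therefore lies in the ball too.

It follows that $\|\theta_T\|\le R$ and $F_T\le\varepsilon$. By (8), $E\le3\varepsilon/\lambda$ at time $T$. Finally,

$$\|G(z;W_T)-x^*\|^2\le2\|e\|^2+2\|\Delta\|^2\le13\varepsilon/\lambda .\qquad\blacksquare$$

## B Proof of the Lemmas

### B.1 Proof of Lemma A.1

Let $c_j=W^{(j)}z$. Because $z$ is a Euclidean unit vector, a gradient step acts as

$$c_j\leftarrow c_j-\gamma\sqrt{2/J}\,(-1)^{j-1}\,\mathbb 1\{c_j>0\}\odot\nabla F(\theta).$$

ReLU is monotone and $1$-Lipschitz, so $\theta$ changes by $-\gamma P\nabla F(\theta)$ for a diagonal matrix $P$. Each hidden unit at pixel $t$ contributes a number in $[0,2/J]$ to $P_{tt}$. It contributes $0$ if it is initially negative, and $2/J$ if it has stayed positive through the current step.

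Every entry of a vector is at most $\sqrt n$ times its norm. Under the hypothesis of the lemma, each unit has therefore moved by at most $\sqrt{2/J}\,n^2/10$.

*Initialization (a).* The movement is at most $1/(5n)$. At each pixel, consider the fraction of units that start above $0$ and the fraction that start above $1/(5n)$. By Hoeffding's inequality and a union bound, all these fractions are within $1/(2n)$ of $1/2$, except with probability $C/n$. This proves (7).

The entries of $\theta_0$ are independent and centered, with variance at most $1$ and bounded fourth moment. So $\|\theta_0\|\le2$ except with probability $C/n$, by Chebyshev's inequality. Also $\mathbb E\|U\theta_0\|^2\le n^{-1}\sum_\xi\kappa(\xi)^2\le C/n$, and Markov's inequality gives the bound on $\|U\theta_0\|$.

*Initialization (b).* Here $\theta_0=0$, and exactly two of the four units at each pixel are positive. Except with probability $1/n$, all units start with absolute value above $n^2$. Then none changes sign, and $P_\tau=I$. $\square$

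### B.2 Proof of Lemma A.2

We use the following standard consequence of Dudley's inequality and the matrix deviation inequality [23, Sections 8.1 and 9.1]. Let $S'$ be a fixed set that contains $0$ and lies in the ball of radius $2$. Let $\mathcal N(S',r)$ be its covering numbers, and put $H(S')=\int_0^\infty\sqrt{\log\mathcal N(S',r)}\,dr$. Then for $\alpha\ge1$, with probability at least $1-4e^{-\alpha^2}$, all $x\in S'$ satisfy

$$\big|\|Ax\|-\|x\|\big|\le\frac{C(H(S')+\alpha)}{\sqrt m},\qquad|\langle\eta,Ax\rangle|\le\frac{C\nu(H(S')+\alpha)}{\sqrt m}. \tag{13}$$

Let $S$ consist of $0$, the vector $\Delta/\|\Delta\|$ if $\Delta\ne0$, and all vectors

$$\frac e{\|e\|},\qquad\frac{\sigma'(u)v}{\|\sigma'(u)(1+|v|)\|}\qquad\text{with }\|\theta\|,\|\vartheta\|\le R .$$

This set lies in the unit ball.

Suppose that $u$ and $v$ change by at most $r\le1$ in sup norm. Then the entries of $e$ and of $\sigma'(u)(1+|v|)$ change by factors in $[e^{-3r},e^{3r}]$. The entries of $\sigma'(u)v$ change by at most $Cr\sigma'(u)(1+|v|)$. So the two displayed vectors move by at most $Cr$.

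By (2), truncating $u$ to the frequencies $|\xi|\le\rho$ changes it by at most $r$ in sup norm, where $\rho=C\log(2R/r)$ or $\rho=C(R/r)^{1/(s-1)}$ for the two filters. The truncations form a ball of dimension at most $C\rho^2$. The volumetric bound gives $\log\mathcal N(S,Cr)\le C\rho^2\log(CR/r)$. Integrating,

$$H(S)^2\le C''D^2\log(2/\varepsilon),$$

where $C''$ depends on $C_R,h,s$.

Apply (13) to $S'=(S+S)\cup(S-S)$ with $\alpha^2=\log(16/\varepsilon)$, and polarize. With $\delta'=\delta/(16\sqrt{1+\nu^2/\varepsilon})$, all $x,x'\in S$ satisfy

$$|\langle Ax,Ax'\rangle-\langle x,x'\rangle|\le\delta',\qquad|\langle r_0,Ax\rangle|\le\delta'\nu+2\|\Delta\|\le\delta\sqrt\varepsilon/4 .$$

So $F$ differs from the first expression in (3) by at most

$$\delta'\|e\|^2/2+\delta\sqrt\varepsilon\,\|e\|/4\le\delta(E+\varepsilon),$$

which proves (8). The directional derivative differs from the second expression in (3) by at most $(\delta'\|e\|+\delta\sqrt\varepsilon/4)\,\|\sigma'(u)(1+|v|)\|$, which proves (9).

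Finally, $\|A\|\le2+\sqrt{n/m}\le3\sqrt n$ except with probability $e^{-m/2}\le\varepsilon/4$. The second derivative of $F$ in the direction $\vartheta$ is

$$\|A(\sigma'(u)v)\|^2-\langle Ae+r_0,A(\sigma''(u)v^2)\rangle+\tfrac\lambda2\operatorname{avg}\big[\sigma'''(u)v^2\big].$$

Since $\|e\|\le2$, $\|r_0\|\le2$ and $\|v\|_\infty\le C\|\vartheta\|$, its absolute value is at most $Cn\|\vartheta\|^2$. $\square$

### B.3 Proof of Lemma A.3

Put $\psi=\ell(\chi u)$, $I=\int\psi$ and $Y=\int|f||\nabla\psi|$, where the gradient is taken off the null set $\Gamma$. Since $|\nabla\psi|\le C_1M\sigma'(u)$, (5) gives $Y\le CQ$.

The functions $f\psi$ and $|f|\psi$ are Lipschitz on $\mathbb T$, because $f$ vanishes wherever $\psi$ jumps. Hence $\int\operatorname{div}(\psi f\nabla f)=0$, which gives

$$\int\psi|\nabla f|^2\le2B\int|f|\psi+BY.$$

Regularity implies $1\le2B|f|+2|\nabla f|^2$. Therefore

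$$I\le6B\int|f|\psi+2BY. \tag{14}$$

Let $Z=\{\chi u<0\}$. Off $Z$ we have $\psi\le\sigma'(u)$, so that region contributes at most $CQ$ to $\int|f|\psi$. On $Z$ we have $\psi\ge1$, so $\operatorname{area}(Z)\le I$.

Now apply Cauchy–Schwarz and the two-dimensional Sobolev inequality $\|\varphi\|_{L^2}\le C_S(\|\varphi\|_{L^1}+\|\nabla\varphi\|_{L^1})$ to $\varphi=|f|\psi$. This gives

$$\int_Z|f|\psi\le C_S\sqrt I\,(2BI+Y).$$

By (5), $I\le2C_Ba$. Choose $a$, depending only on $B$, so that this forces $12B^2C_S\sqrt I\le1/2$. Then (14) reads $I\le I/2+CQ$. The lemma follows from (5) and $M\le N$. $\square$

### B.4 Proof of Lemma A.4

Fix a point of $\Gamma$. Choose orthonormal coordinates centered there, with the second axis along $\nabla f$. By the implicit function theorem, there is a constant $r\in(0,1/8)$ with the following property. On $[-2r,2r]^2$ we have $\partial_2f\ge1/2$, and $\Gamma$ is a graph $t_2=g(t_1)$ with $|g'|\le1$. Put $b(t_1)=u(t_1,g(t_1))$. We must bound $|b(0)|$.

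For $|t_1|\le r$, consider the vertical segment centered on the graph with half-length $r|b(t_1)|/(C_1M)\le r$. On this segment $u$ has the sign of $b(t_1)$. So one half of it lies in $Z=\{\chi u<0\}$, and (5) gives

$$\int_{-r}^r|b|\le CM\operatorname{area}(Z)\le CM(E+1/N)\le C_K .$$

Every polynomial $p$ of degree at most $j$ satisfies

$$|p(0)|\le\frac{2j+3}{\pi\rho}\int_{-\rho}^\rho|p| .$$

Indeed, $p(\rho\cos\varphi)\sin\varphi$ has at most $2j+3$ nonzero Fourier coefficients, each bounded by $(\pi\rho)^{-1}\int_{-\rho}^\rho|p|$. Evaluating at $\varphi=\pi/2$ proves the inequality.

Take for $p$ the Taylor polynomial of $b$ at $0$. If $\rho\le r$ and $|b-p|\le\alpha$ on $[-\rho,\rho]$, then

$$|b(0)|\le C(j+1)\big(C_K/\rho+\alpha\big). \tag{15}$$

*Sobolev filter.* By Cauchy–Schwarz, the derivatives of $f$ and $u/M$ up to order $s-2$ are bounded by $C$. The same then holds for $g$ and $b/M$. Take $j=s-3$ and $\rho=rM^{-1/(s-1)}$. Then $\alpha\le CM\rho^{s-2}\le CD_M$, and (15) gives the claim.

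*Analytic filter.* The Fourier series of $f$ and $u/M$ extend holomorphically to $\{|\operatorname{Im}t|\le h/(4\pi)\}$, where they are bounded by $C$. Apply Cauchy's estimates and the holomorphic implicit function theorem. After decreasing the constant $r$, the function $b$ is holomorphic and bounded by $CM$ on the disc $|t_1|\le2r$. Take $\rho=r$ and $j=\lceil\log_2M\rceil$. Then $\alpha\le CM2^{-j}\le C$, and (15) gives the claim. $\square$

### B.5 Proof of Lemma A.5

Fix $t_0\in\mathbb T$ and write $u_0=u(t_0)$ and $f_0=f(t_0)$. If $|u_0|>\log M$, then $\omega(t_0)\le4e^{-2|u_0|}(1+|u_0|+BM)\le C$. So assume that $|u_0|\le\log M\le CD_M$. Put

$$\beta_0=|\nabla u(t_0)|,\qquad\beta=\beta_0+\sqrt M\le(C_1+1)M,\qquad\rho=c_1\beta/M .$$

We fix the constant $c_1$ so small that $8B\rho\le1/(10B)$ and $16BC_1c_1\le1/10$.

**A band of area $1/M$.** We first show that

$$\Omega=\{t:\ |t-t_0|\le\rho,\ |u(t)-u_0|\le1\}\qquad\text{has area at least }\frac{c_1^2}{2M}. \tag{16}$$

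Suppose that $\beta_0\le\sqrt M$. Then $c_1/\sqrt M\le\rho\le2c_1/\sqrt M$, and $|u-u_0|\le2c_1+2C_1c_1^2\le1$ on the whole disc. This gives (16).

Suppose instead that $\beta_0>\sqrt M$. Then $\beta<2\beta_0$, and the bound on the Hessian gives

$$|\nabla u(t)-\nabla u(t_0)|\le\beta_0/10\qquad\text{for }|t-t_0|\le8B\rho. \tag{17}$$

Slice the square of side $\rho$ centered at $t_0$ and aligned with $\nabla u(t_0)$ into segments parallel to $\nabla u(t_0)$. At the midpoint of each segment, $|u-u_0|\le\beta_0\rho/20$. Along the segment, the derivative of $u$ lies in $[0.9\beta_0,1.1\beta_0]$.

Since $\beta_0\rho\ge c_1$, the values of $u$ on each segment cover $[u_0-0.4c_1,\,u_0+0.4c_1]$. These values occupy a length of at least $0.7c_1/\beta_0$. The total area is at least $0.7c_1\rho/\beta_0\ge0.7c_1^2/M$, which proves (16).

**A lower bound on $Q$.** By (4), the part of $\Omega$ where $|f|\le c_1/(64\beta)$ has area at most $c_1^2/(4M)$. On the rest of $\Omega$, we have $\omega\ge c\,\sigma'(u_0)M/\beta$. Integrating and using (5),

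$$\sigma'(u_0)\le C\beta Q. \tag{18}$$

In particular, $\sigma'(u_0)(1+|u_0|)\le CD_MMQ$. It remains to show that

$$\sigma'(u_0)|f_0|\le C_KD_MQ. \tag{19}$$

*Case 1: $|f_0|\ge2B\rho$.* Then $|f|\ge|f_0|/2$ on $\Omega$. Integrating $\omega$ over $\Omega$ gives (19).

*Case 2: $|f_0|<2B\rho$ and $\beta_0\le\sqrt M$.* Then $\beta^2\le4M$, so $|f_0|\le C/\beta$. Now (19) follows from (18).

*Case 3: $|f_0|<2B\rho$ and $\beta_0>\sqrt M$.* Here $|f_0|\le1/40$, so $|\nabla f(t_0)|\ge39/40$. Consider the two rays from $t_0$ at angles $\pm45^\circ$ to $-\chi(t_0)\nabla f(t_0)$. Up to distance $1/(10B)$, the function $\chi(t_0)f$ decreases along each ray at rate at least $1/4$. So each ray meets $\Gamma$ at a distance between $|f_0|/B$ and $4|f_0|\le8B\rho$.

The rays are orthogonal, so $\nabla u(t_0)$ has a component of size at least $\beta_0/\sqrt2$ along one of them. By (17), $u$ changes monotonically along that ray at rate at least $\beta_0/2$ until it reaches $\Gamma$. Lemma A.4 gives

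$$\frac{\beta_0|f_0|}{2B}\le|u_0|+\sup_\Gamma|u|\le C_KD_M .$$

Thus $|f_0|\le C_KD_M/\beta$, and (19) follows from (18). $\square$

## C Proof of Proposition 4.2

Constants in this appendix are absolute. Draw

$$p(t_1)=a_0+a_1\cos2\pi t_1+a_2\sin2\pi t_1,$$

with $a_0$ uniform modulo $1$ and $(a_1,a_2)$ independent and uniform in the disc of radius $1/10$. The functions $\sin(2\pi(t_2-p(t_1)))$ are entire and uniformly bounded on each complex strip. They are $B_0$-regular for all $h\le1$, with an absolute constant $B_0$. Write $x^p$ for the corresponding shape.

Let $w$ be a small positive multiple of $1/N$, and put $v=x^p-x^{p+w}$. This image equals $\pm2$ on two strips of vertical width $w$ and vanishes elsewhere. So $\|v\|^2=8w$.

Divide $\mathbb T$ into $L\times L$ equal squares, where $L=\lceil1280/w\rceil\le N$. Let $\Pi$ be the orthogonal projection that averages over the pixels of each square. The squares that meet the four boundary curves of the strips contain at most a fraction $20/L$ of the pixels. Hence $\|v-\Pi v\|^2\le320/L\le w/4$.

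Fix an orthonormal basis $(\psi_i)$. Call $p$ *good* if both $x^p$ and $x^{p+w}$ are within $\sqrt w/4$ of $m$-sparse vectors. For good $p$, the vector $\Pi v$ is within $\sqrt w$ of a $2m$-sparse vector. Its $2m$ largest coefficients then have energy at least $6w$, so

$$\sum_i\langle\Pi v,\psi_i\rangle^4\ge18w^2/m. \tag{20}$$

Let $(\tilde p,\tilde v)$ be an independent copy of $(p,v)$. Cauchy–Schwarz for fourth tensor powers gives

$$\mathbb E\sum_i\langle\Pi v,\psi_i\rangle^4\le\big(\mathbb E\langle\Pi v,\Pi\tilde v\rangle^4\big)^{1/2}\Big(\sum_{i,j}\langle\Pi\psi_i,\psi_j\rangle^4\Big)^{1/2}\le L\big(\mathbb E\langle\Pi v,\Pi\tilde v\rangle^4\big)^{1/2}, \tag{21}$$

because the double sum is at most $\operatorname{rank}\Pi\le L^2$.

The image $\Pi v$ is bounded by $2$. It is supported within vertical distance $2w$ of the graph of $p$, modulo $1/2$. So $|\langle\Pi v,\Pi\tilde v\rangle|\le Cw\mu$, where $\mu$ is the measure of the set of $t_1$ at which $p-\tilde p$ is within $6w$ of $\frac12\mathbb Z$.

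The function $p-\tilde p$ is a sinusoid. Its amplitude $\rho\le1/5$ has density at most $C\rho$, and its mean is independent and uniform modulo $1$. Let $\alpha$ be the distance from that mean to $\frac12\mathbb Z$. The arcsine density of a sinusoid gives

$$\mu\le\frac{Cw}{\sqrt{\rho\,(w+|\alpha-\rho|)}} .$$

We also have $\mu\le1$ and $\mathbb E[\mu\mid\rho]=24w$. Therefore $\mathbb E[\mu^4\mid\rho]\le C\min\{w,w^3/\rho^2\}$, and $\mathbb E\mu^4\le Cw^3\log(1/w)$.

By (20) and (21), $p$ is good with probability at most $Cm\sqrt{w\log(1/w)}$. Take $w$ of order $1/(m^2\log m)$, with a small enough constant that this probability is at most $1/2$. The assumption $m^2\log m\le cN$ allows such a choice with $L\le N$.

Since $p$ and $p+w$ have the same law modulo $1$, with probability at least $1/4$ the shape $x^p$ is farther than $\sqrt w/4$ from every $m$-sparse vector. Its expected squared distance is thus at least $w/64$, for every fixed basis. Averaging over $\Psi$ and applying Fubini's theorem gives a single $p$ with the stated property. $\blacksquare$
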